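# Pasting short diffusion paths into one ergodic trajectory: exact exchange rates and the critical dimension eight

Claude

*Autonomous unpublished manuscript*

**Abstract**

The drift of a diffusion is usually estimated either from $N$ independent paths on a fixed time interval or from one long ergodic trajectory. We determine when one kind of data can be converted into the other, in total variation and without knowing the drift. Consider bounded measurable drifts on the $d$-dimensional torus, and let $\rho_-$ be the infimum of the ratio of the occupation density of one path to the invariant density. For $d\le7$, the $N$ paths can be pasted into a trajectory of length $cN$ if $c<\rho_-$, and every procedure fails if $c>\rho_-$. For $d\ge8$, the greatest attainable length is $N^{4/(d-4)+o(1)}$. In the other direction, for $d\ge2$, producing $N$ paths requires a trajectory of length $N^{d/2+o(1)}$. On the real line we find the exact constants in both directions, with exponentially small errors, when the diffusion coefficient is unknown too.

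AMS Subject Classification: 62B15, 62M05, 62G05, 60J60

## 1 Introduction

Consider the stochastic differential equation

$$dX_s=b(X_s)\,ds+\sigma(X_s)\,dW_s,\qquad X_0=x_0, \tag{1.1}$$

with a known starting point and an unknown drift. In the experiment $\mathcal I_N$, one observes $N$ independent solutions on a fixed interval $[0,T]$. In the experiment $\mathcal E_t$, one observes a single solution on a long interval $[0,t]$. We ask for which pairs $(N,t)$ the data of one experiment can be turned into data that no test can distinguish from those of the other.

### 1.1 State of the art

The two experiments have separate literatures. For $\mathcal E_t$, see Kutoyants (2004), the sharp adaptive estimator of Dalalyan (2005), and Nickl & Ray (2020) on the torus. For $\mathcal I_N$, estimators and rates are due to Comte & Genon-Catalot (2020), Denis, Dion & Martinez (2021) and Marie & Rosier (2023), among others. Huang (2026) treats a multidimensional model.

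In their conclusion, Denis *et al.* (2021) ask for a link between the two frameworks. They suggest pasting the short paths into an ergodic one, or cutting an ergodic path into short ones, and leave both constructions open. For a recurrent scalar diffusion, cutting can be done by waiting for a return to $x_0$ after each piece (see Marie, 2026). This fails for $d\ge2$, where points are polar, and it gives no way of pasting.

Dalalyan & Reiß (2006, 2007) compare $\mathcal E_t$ with Gaussian experiments. They assume that $\sigma$ is known and the drift is smooth. For $d\ge2$ their result is local, concerns gradient drifts, and its neighbourhoods are attainable for regularity above $(d-1+\sqrt{2(d-1)^2-1})/2$. Observed pieces of trajectories are also joined in the matched-block bootstrap (Carlstein *et al.*, 1998) and in reinforcement learning (Fonteneau *et al.*, 2013), with guarantees for particular statistics. We know of no earlier result that recovers the law of a whole diffusion trajectory from short paths, or that identifies the optimal conversion in either direction.

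### 1.2 Main contributions

Let $f$ be the occupation density of one path on $[0,T]$ and $\mu$ the invariant density. Let $\rho_-$ and $\rho_+$ be the infimum and supremum of $f/\mu$ over the region where the coefficients are unknown. We prove matching positive and negative results for each entry of the following table. No smoothness is assumed.

| Model | Longest trajectory obtainable from $N$ paths | Shortest trajectory yielding $N$ paths |
|---|---|---|
| Line, $b$ and $\sigma$ unknown | $(\rho_-+o(1))N$ | $(\rho_++o(1))N$ |
| Torus, $2\le d\le7$ | $(\rho_-+o(1))N$ | $N^{d/2+o(1)}$ |
| Torus, $d\ge8$ | $N^{4/(d-4)+o(1)}$ | $N^{d/2+o(1)}$ |

Thus, up to dimension seven, every estimator, test or confidence set designed for one long trajectory can be used with repeated observations. Its distribution is asymptotically unchanged. From dimension nine on, no such transfer exists at any linear exchange rate.

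The number eight has the following informal explanation. For $d\ge5$, two Brownian paths come within distance $r$ with probability about $r^{d-4}$. Passing between two of $N$ paths therefore requires crossing a gap $r\approx N^{-1/(d-4)}$, which takes time $r^2$. A pasted trajectory of length $t$ has the wrong drift for a total time $tr^2$. If the junctions are placed at random, this is detectable only when $tr^2$ exceeds $\sqrt t$. For $t\approx N$ the two quantities balance at $d=8$.

Several tools are borrowed.

- Pieces are selected by a continuous-time form of the soft local times of Popov & Teixeira (2015).
- The second-moment identity in Lemma A.3 comes from the broken sample problem (Bai & Hsing, 2005; Paslev & Huleihel, 2023; Jiao *et al.*, 2025).
- Hiding artificial observations among real ones is an idea from sample amplification (Axelrod *et al.*, 2020).
- Theorem 4.1 adapts the strong converse argument of channel coding.
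- The scalar case uses the stack representation of Markov chains (Diaconis & Fulton, 1991). Comparing local times with a deterministic level already appears in Dalalyan & Reiß (2006).

### 1.3 Outline of the paper

Section 2 defines the models. Section 3 constructs the pasting procedure. Section 4 shows that it is optimal and treats cutting. Section 5 covers the scalar model. The proofs are in the Appendix.

## 2 General framework

### 2.1 Assumptions

Fix $T,B>0$. Paths are observed continuously, except in Remark 3.5.

**Assumption 2.1 (Periodic model).** *The state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $\sigma$ is the identity, and $b$ belongs to the set $\mathcal B$ of Borel vector fields with $|b|\le B$.*

**Assumption 2.2 (Scalar model).** *The state space is $\mathbb R$ and $x_0\in(0,1)$. Both coefficients are Borel, with $|b|\le B$ and $0<\underline\sigma\le\sigma\le\overline\sigma$. They are unknown on $[0,1]$. Elsewhere they equal a fixed known pair, for which $\limsup_{|x|\to\infty}\operatorname{sgn}(x)b(x)<0$.*

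In both models, (1.1) has a unique weak solution. It is strong Markov and ergodic, with invariant density $\mu$.

### 2.2 Notation for path laws and occupation densities

We write $\mathbb P_x$ for the law of the diffusion started at $x$, and $\mathbb P_q=\int q(x)\mathbb P_x\,dx$. The restriction of $\mathbb P_{x_0}$ to $[0,t]$ is $\mathbb P^t$. Total variation distance, with values in $[0,1]$, is $\|\cdot\|$. Constants $C$ and terms $o(1)$ are uniform in the unknown coefficients, but may depend on fixed tuning parameters.

On the torus, $P_s$ is the transition kernel, $p_s$ its density, and $qP_s(y)=\int q(x)p_s(x,y)dx$. The Brownian heat kernel is $h_s$, and $[\cdot]_\alpha$ is the Hölder seminorm. The occupation density is

$$f(y)=\int_0^Tp_s(x_0,y)\,ds .$$

On the line, let $L_s^y$ be the semimartingale local time. Put $\ell(y)=\mathbb EL_T^y$ and $\ell_\infty=\sigma^2\mu$. Then $f=\ell/\sigma^2$ and $f/\mu=\ell/\ell_\infty$. In both models, set

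$$\rho_-=\inf f/\mu,\qquad \rho_+=\sup f/\mu,$$

where the extrema are over $\mathbb T^d$ or over $[0,1]$. On the torus, Lemma A.1 and $\int f=T$ give $C^{-1}\le\rho_-\le T$.

### 2.3 Measure of performance

For a parameter set $\Theta$, Le Cam's deficiency is

$$\delta_\Theta(\mathcal I_N,\mathcal E_t)=\inf_K\sup_\Theta\big\|K(\mathbb P^T)^{\otimes N}-\mathbb P^t\big\|.$$

The infimum is over Markov kernels that do not depend on the parameter. The deficiency $\delta_\Theta(\mathcal E_t,\mathcal I_N)$ is defined symmetrically. If a kernel has error $\epsilon$, then any decision rule for the target experiment can be applied to its output. For a loss in $[0,1]$, the risk changes by at most $\epsilon$.

## 3 Pasting based on soft local times

Assumption 2.1 holds throughout this section.

### 3.1 Pasting strategy

Fix $\theta>0$ and $0<w<\eta<a<1$ such that $m=\lfloor(T-a)/(\eta+3w)\rfloor\ge1$. Put

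$$s_k=a+k(\eta+3w)\quad(0\le k<m),\qquad \tau=N^{-\theta},\qquad \lambda=\log^6N .$$

**Step 1: a cloud of pieces.** Set aside one initial path and $\lceil\sqrt N\rceil$ pilot paths. Divide the torus into $\lceil\log N\rceil^d$ equal cubes. Let $\widehat\pi_k(Q)$ be the fraction of pilot paths that lie in the cube $Q$ at time $s_k$.

Independently for each $(k,Q)$, draw a Poisson number with mean $(1-N^{-1/6})N\widehat\pi_k(Q)$. Choose that many of the remaining paths, uniformly without replacement among those in $Q$ at time $s_k$. Keep their restrictions to $[s_k,s_k+\eta+2w]$, shifted to start at time zero. All these pieces together form the *cloud*.

**Step 2: a walk through the cloud.** Give each piece an independent uniform mark in $[0,N]$. For a piece $\omega$, define

$$g(x,\omega)=\frac1w\int_0^wh_\tau(x-\omega_u)\,du .$$

Start on the initial path, with a level function $G\equiv0$ on the space of pieces. Build a trajectory $Y$ by repeating three phases until time $t$.

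1. *Copy.* Follow the current piece for time $\eta$.
2. *Search.* Keep following it, and raise the level according to $dG(\omega)=\lambda g(Y_s,\omega)ds$. Stop when $G(\omega)$ reaches the mark of an unused piece $\omega$, and select that piece.
3. *Bridge.* Let $x$ be the current position. Draw $u\in[0,w]$ with density proportional to $h_\tau(x-\omega_u)$. Run a Brownian bridge on the torus from $x$ to $\omega_u$ in time $\tau$. The current piece becomes $\omega_{u+\cdot}$.

If Step 1 runs out of paths, or a search lasts longer than $w$, return a constant path. The procedure does not use $b$.

### 3.2 Consistency of the procedure

Pieces cut from the same path are dependent. Step 1 removes this dependence while keeping almost all of them.

**Proposition 3.1.** *With probability $1-o(1)$, the pilot paths are such that the conditional law of the cloud is within $o(1)$, in total variation, of a Poisson process with intensity $N\mathbb P_q$ on paths of duration $\eta+2w$. Here, uniformly in $y$,*

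$$q(y)=(1+o(1))\sum_{k<m}p_{s_k}(x_0,y).$$

Now fix any $q$ with $C^{-1}\le q\le C$, and put

$$\Lambda=\mathbb P_q,\qquad F=\frac1w\int_0^wqP_u\,du .$$

The *ideal process* is Step 2 run with an infinite initial path and a Poisson process of intensity $\Lambda\otimes dv$ on $C(\mathbb R_+,\mathbb T^d)\times\mathbb R_+$. Its pieces are infinite, its marks are unbounded, and its searches have no time limit. The next result says that it only uses material that the data provide.

**Proposition 3.2.** *Suppose that $\theta(d-4)<2$ and that $t\mu\le(1-\varepsilon)N\eta F$ on $\mathbb T^d$, for a fixed $\varepsilon\in(0,1)$. With probability $1-o(1)$, every search of the ideal process begun by time $t$ lasts less than $w$ and selects a mark at most $N$.*

**Proposition 3.3.** *For every $\alpha\in(0,1)$ and all large $N$, the ideal process satisfies*

$$\mathrm{KL}\big(\mathrm{Law}(Y_{[0,t]})\,\big|\,\mathbb P^t\big)\le C_\alpha\,t\lambda^2\tau^{1+\alpha}.$$

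Applying Girsanov's formula with the junction times revealed would only give $Ct\tau^\alpha$. The extra factor $\tau$ comes from hiding these times.

**Theorem 3.4.**

*(i) Let $d\le7$, let $c,\varepsilon>0$, and let $\Theta=\{b\in\mathcal B:\rho_-(b)\ge c+\varepsilon\}$. Then $\delta_\Theta(\mathcal I_N,\mathcal E_{cN})\to0$.*

*(ii) Let $d\ge8$ and $0<\gamma<4/(d-4)$. Then $\delta_{\mathcal B}(\mathcal I_N,\mathcal E_{N^\gamma})\to0$.*

*In both cases the procedure of Section 3.1, suitably tuned, has error tending to zero.*

**Remark 3.5.** For drifts with a common Lipschitz bound, the theorem also holds when the paths, viewed in $\mathbb R^d$, are observed at step $\Delta=T/n=o(1/N)$. Indeed, Girsanov's formula bounds the divergence between the sample and its continuous Euler scheme by $CN\Delta$. The Euler scheme consists of Brownian bridges between its grid values. Interpolating the data by such bridges thus recovers the continuous sample up to $C\sqrt{N\Delta}$ in total variation.

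## 4 Optimal rates of exchange

### 4.1 Optimality of the constant

**Theorem 4.1.** *Consider either model and a parameter $(b_0,\sigma)$ with $\sup|b_0|<B$. Let $\Theta$ contain all parameters $(b,\sigma)$ with $b$ in some uniform neighbourhood of $b_0$, and let $c>0$.*

*(i) If $c>\rho_-(b_0,\sigma)$, then $\delta_\Theta(\mathcal I_N,\mathcal E_{cN})\to1$.*

*(ii) If $c<\rho_+(b_0,\sigma)$, then $\delta_\Theta(\mathcal E_{cN},\mathcal I_N)\to1$.*

### 4.2 Lower bound in high dimension

**Theorem 4.2.** *Under Assumption 2.1, let $d\ge8$ and $\gamma>4/(d-4)$. Then $\delta_{\mathcal B}(\mathcal I_N,\mathcal E_{N^\gamma})\to1$.*

This bound covers all Markov kernels, whether or not they work by pasting. For $d\ge9$ it applies with some $\gamma<1$. The expected time that the sample spends in every region is then far larger than that of the target trajectory, and conversion is still impossible.

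The statement also holds for the class of all smooth fields in $\mathcal B$. Each $b\in\mathcal B$ is an almost everywhere limit of such fields, and Girsanov's formula gives convergence of the path laws in total variation.

### 4.3 Cutting a long trajectory

For $d\ge2$ we have $\rho_+=\infty$, because all the short paths leave from $x_0$. The cost of cutting is therefore superlinear.

**Theorem 4.3.** *Under Assumption 2.1, let $d\ge2$.*

*(i) If $\gamma>d/2$, then $\delta_{\mathcal B}(\mathcal E_{N^\gamma},\mathcal I_N)\to0$.*

*(ii) If $d\ge3$ and $t=o(N^{d/2})$, or if $d=2$ and $t=o(N\log N)$, then $\delta_{\mathcal B}(\mathcal E_t,\mathcal I_N)\to1$.*

## 5 The scalar model with unknown diffusion coefficient

On the line, paths can be joined exactly. No bridge is needed, so $\sigma$ may be unknown.

**Theorem 5.1.** *Under Assumption 2.2, for all $c,\varepsilon>0$ there is $C$ such that*

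$$\delta_{\{\rho_-\ge c+\varepsilon\}}(\mathcal I_N,\mathcal E_{cN})\le Ce^{-N/C},\qquad \delta_{\{\rho_+\le c-\varepsilon\}}(\mathcal E_{cN},\mathcal I_N)\le Ce^{-N/C}.$$

*Moreover, $\rho_+$ is attained at $x_0$, $\rho_-$ is attained at $0$ or $1$, and $\rho_-<\rho_+$.*

Both constants are optimal by Theorem 4.1. Since $\rho_-<\rho_+$, no choice of $c$ makes the two experiments asymptotically equivalent on a neighbourhood as in that theorem. The exponential bounds allow risk bounds to be transferred with their leading constants, for any loss bounded by a power of $N$.

By the renewal-reward theorem, $\rho_+=\ell(x_0)/\ell_\infty(x_0)$ is the mean of the first time after $T$ at which the path returns to $x_0$. The elementary cutting rule recalled in Section 1.1 is therefore optimal.

## 6 Conclusion

The pasting suggested by Denis *et al.* (2021) is possible up to dimension seven, for arbitrary bounded drifts, and its exact exchange rate is $\inf f/\mu$. Above dimension eight, the gaps between the observed paths impose a smaller order of magnitude.

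Three questions remain open. At $d=8$ we determine the exponent, but not whether a linear length is attainable. For $d\ge9$ we do not determine how a known Hölder bound changes the exponent. For $d\ge2$ we do not treat an unknown diffusion matrix.

# Appendix

## A Technical results

**Lemma A.1.** *In the periodic model, fix $S>0$ and $\alpha\in(0,1)$. For $0<s\le S$ and bounded $q$:*

*(i) $C^{-1}h_{s/C}(x-y)\le p_s(x,y)\le Ch_{Cs}(x-y)$.*

*(ii) $[qP_s]_\alpha\le Cs^{-\alpha/2}\|q\|_\infty$ and $\|qP_s-q\|_\infty\le C(s^{\alpha/2}[q]_\alpha+\sqrt s\,\|q\|_\infty)$.*

*(iii) $\|P_s(x,\cdot)-P_s(x',\cdot)\|\le C_s|x-x'|^{1/2}$.*

*(iv) $C^{-1}\le\mu\le C$, and $\|P_u(x,\cdot)-\mu\|\le Ce^{-u/C}$ for all $u>0$.*

*Proof.* Part (i) is the Gaussian estimate of Aronson (1968) for bounded measurable drifts on $\mathbb R^d$, summed over the lattice. Part (iv) follows by Doeblin's argument.

Itô's formula gives

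$$qP_s=h_s*q-\sum_i\int_0^s\partial_ih_{s-r}*(b_i\,qP_r)\,dr,$$

and (i) gives $\|qP_r\|_\infty\le C\|q\|_\infty$. Part (ii) follows from $\|\nabla h_r\|_1\le Cr^{-1/2}$ and the heat kernel estimates

$$\|\nabla^jh_r(\cdot+z)-\nabla^jh_r\|_1\le C|z|^\alpha r^{-(j+\alpha)/2},\qquad j=0,1.$$

By Girsanov's formula and Pinsker's inequality, $P_r(x,\cdot)$ is within $B\sqrt r$ of the Brownian kernel. The distance in (iii) is thus at most $2B\sqrt r+C|x-x'|/\sqrt r$ for every $r\le s$. Take $r=s\wedge|x-x'|$. □

**Lemma A.2 (Khasminskii).** *Let $A$ be a continuous nondecreasing additive functional with $\sup_x\mathbb E_xA_S\le H$. Let $\zeta\le S$ be a possibly randomized stopping time. For $0<\beta<1/H$,*

$$\mathbb E_xe^{\beta A_\zeta}\le1+\frac{\beta\,\mathbb E_xA_\zeta}{1-\beta H},\qquad \mathbb P_x(A_S>u)\le2e^{-u/(2H)}.$$

*Proof.* We have $A_\zeta^p\le p\int_0^\zeta(A_{s+S}-A_s)^{p-1}dA_s$. The Markov property and induction give $\mathbb E_xA_\zeta^p\le p!H^{p-1}\mathbb E_xA_\zeta$. Sum the exponential series, and take $\beta=1/(2H)$ for the tail bound. □

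**Lemma A.3.** *Let $(Z_i,U_i)_{i\le n}$ be i.i.d. with marginals $\nu,\pi$ and density $\kappa$ with respect to $\nu\otimes\pi$, where $A^{-1}\le\kappa\le A$. Let $\bar\kappa(z,\cdot)$ be the $\pi$-average of $\kappa(z,\cdot)$ on the cells of a finite partition. Permute the $U_i$ uniformly at random, leaving the $Z_i$ in place.*

*The resulting law is within $C_A\|\kappa-\bar\kappa\|_{L^2(\nu\otimes\pi)}$ of a law with the following property: given all the $Z_i$ and the cells containing the $U_i$, the $U_i$ are independent with laws $\pi(\cdot\mid\text{cell})$.*

*Proof.* Expectations are under $\nu^{\otimes n}\otimes\pi^{\otimes n}$. The permuted sample has density

$$L=\frac1{n!}\sum_{\varsigma\in\mathfrak S_n}\prod_i\kappa(z_i,u_{\varsigma(i)}).$$

Define $\bar L$ in the same way from $\bar\kappa$. It is the conditional expectation of $L$ given the $z_i$ and the cells. Hence its law has the stated property, and $\mathbb E(L-\bar L)^2=\mathbb EL^2-\mathbb E\bar L^2$.

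Let $K:L^2(\pi)\to L^2(\nu)$ have kernel $\kappa$, and let $1=\beta_0\ge\beta_1\ge\cdots$ be the eigenvalues of $KK^*$. Their sum is at most $A^2$. The kernel $\kappa-A^{-1}$ is nonnegative, with both marginals equal to $1-A^{-1}$. Therefore $\beta_1\le(1-A^{-1})^2$.

Integrating first in the $u_i$ and then along the cycles $c$ of each permutation gives

$$\mathbb EL^2=\frac1{n!}\sum_\varsigma\prod_{c\in\varsigma}\operatorname{tr}\big((KK^*)^{|c|}\big).$$

By the cycle index formula, this is the coefficient of $x^n$ in $\prod_{i\ge0}(1-\beta_ix)^{-1}$. Since $\beta_0=1$, it equals $\sum_{r\le n}S_r(\beta_1,\beta_2,\dots)$, where $S_r$ is the complete symmetric function of degree $r$.

The kernel $\bar\kappa$ corresponds to $K$ composed with an orthogonal projection. Its eigenvalues thus satisfy $\bar\beta_0=1$, $\bar\beta_i\le\beta_i$ and $\sum_i(\beta_i-\bar\beta_i)=\|\kappa-\bar\kappa\|_2^2$. Each $S_r$ is increasing in its arguments, so

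$$\mathbb E(L-\bar L)^2\le\prod_{i\ge1}(1-\beta_i)^{-1}-\prod_{i\ge1}(1-\bar\beta_i)^{-1}\le C_A\|\kappa-\bar\kappa\|_2^2 .\qquad\square$$

## B Proofs of Section 3

**Proof of Proposition 3.1.** Let $\pi_k$ be the law of $X_{s_k}$. Every cube has $\pi_k(Q)\ge C^{-1}\log^{-d}N$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all the ratios $\widehat\pi_k(Q)/\pi_k(Q)$ are within $N^{-1/5}$ of $1$. Fix such a pilot sample.

The same argument shows that, with probability $1-o(1)$, at least $(1-N^{-1/5})N\pi_k(Q)$ paths are available for every $(k,Q)$, and fewer are requested.

Fix $k$. Apply Lemma A.3 to the remaining paths, with $Z_i$ the $i$-th path up to time $s_k-w$ and $U_i$ its position at time $s_k$. Then

$$\kappa(z,u)=p_w(z_{s_k-w},u)/p_{s_k}(x_0,u).$$

By Lemma A.1(i)–(ii), this density is bounded above and below and is uniformly Hölder in $u$. Hence $\|\kappa-\bar\kappa\|_2=o(1)$.

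Sampling without replacement amounts to taking the first paths in each cube after a random permutation. Under the comparison law of Lemma A.3, complete any shortage by independent draws from $\pi_k(\cdot\mid Q)$. The selected starting points then form a Poisson process independent of $(Z_i)$. Its intensity on $Q$ is

$$N(1-N^{-1/6})\frac{\widehat\pi_k(Q)}{\pi_k(Q)}\,p_{s_k}(x_0,y)\,dy .$$

By the Markov property, the pieces attached to these points are conditionally independent diffusions. The pieces selected at earlier indices end by time $s_k-w$, so they are functions of $(Z_i)$ and independent randomness. Induction over the $m$ indices and superposition finish the proof. □

We next identify the ideal process. Put $F_\tau=h_\tau*F$. Lemma A.1 gives $C^{-1}\le F\le C$ and $[F]_\alpha\le C_\alpha$. In particular, $F_\tau=(1+o(1))F$ uniformly.

**Lemma B.1.** *In the filtration generated by $Y$ and its phase changes, the ideal process evolves as follows.*

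*(a) During copies and searches it solves (1.1).*

*(b) A search selects a piece in $d\omega$ at rate $\lambda g(Y_s,\omega)\Lambda(d\omega)$. The total rate is $\lambda F_\tau(Y_s)$.*

*(c) At age $r$ of a bridge, $Y$ has identity diffusion matrix and drift $\nabla\log(h_{\tau-r}*F)(Y)$. This drift differs from $b(Y)$ by at most $\bar e(r)=C_\alpha(\tau-r)^{(\alpha-1)/2}$.*

*Proof.* Suppose that, at the start of a search, the points above the current level $G_0$ form a Poisson process with intensity $\Lambda\otimes dv$ on that region, conditionally on everything selected so far. This holds initially.

Condition also on the whole current piece $y$, timed from the start of the search. Send a point $(\omega,v)$ to $(\omega,s)$, where

$$v=G_0(\omega)+\lambda\int_0^sg(y_r,\omega)\,dr .$$

This is a bijection, because $h_\tau$ is bounded below on the torus. The image is a Poisson process with intensity $\lambda g(y_s,\omega)\Lambda(d\omega)ds$. The search selects its first point in time. The later points again form a Poisson process, which continues the induction. Since $\int g(x,\omega)\Lambda(d\omega)=F_\tau(x)$, we obtain (b).

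Given the past and a search ending at $x$, the pair $(u,\omega)$ has law

$$\frac{h_\tau(x-\omega_u)}{wF_\tau(x)}\,du\,\Lambda(d\omega).$$

By the Markov property at time $u$, the new current piece has law

$$\int\frac{h_\tau(x-z)F(z)}{F_\tau(x)}\,\mathbb P_z\,dz .$$

This gives (a). It also shows that the bridge is a Brownian motion weighted by $F(\text{endpoint})/F_\tau(x)$, whose drift is the one in (c). Finally, $\int\nabla h_s=0$ gives $|\nabla h_s*F|\le C[F]_\alpha s^{(\alpha-1)/2}$. □

**Proof of Proposition 3.2.** At most $n=\lfloor t/\eta\rfloor=O(N)$ searches begin by time $t$. With $M=\sup\mu/F$, the hypothesis gives $nM\le(1-\varepsilon)N$.

*Truncation.* Call a search *regular* until it has lasted $\log^{-4}N$ or has moved a distance $1/\log N$ from its starting point. Its stopping rate is at least $\lambda/C$, and the drift is bounded. Hence it ends while regular with probability at least $1-Ce^{-\log^2N/C}$. With probability $1-o(1)$, this happens for all $n$ searches.

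Let $Z_i(\omega)$ be the increase of $G(\omega)$ during the regular part of search $i$, and let $\widetilde G=\sum_{i\le n}Z_i$. By Lemma B.1(b), the expected number of pieces $\omega$ selected during a regular part, at a moment when the running value of $\widetilde G(\omega)$ exceeds $N$, is

$$\int\mathbb E\big(\widetilde G(\omega)-N\big)_+\,\Lambda(d\omega). \tag{B.1}$$

If all searches end while regular, that running value is the mark of the selected piece. So it suffices to show that (B.1) tends to zero. In this integral, $\omega$ is a deterministic path.

*Exceptional pieces.* Put $H=\tau^{-(d-4)_+/2}\log^{10}N$. By hypothesis, $N/H$ grows at least like a positive power of $N$. We claim that

$$\sup_x\mathbb E_x\int_0^1\lambda g(X_s,\omega)\,ds\le H \tag{B.2}$$

outside a set of $\Lambda$-measure at most $Ce^{-\log^2N/C}$.

By Lemma A.1(i), the left side of (B.2) is at most $C\lambda\sup_x\int_0^wV(x-\omega_u)du$, where $V=\int_0^1h_{\tau+Cs}\,ds$. For each $x$,

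$$\sup_z\mathbb E_z\int_0^wV(x-X_u)\,du\le C\int_0^1\!\!\int_0^1(\tau+s+u)^{-d/2}ds\,du\le C\tau^{-(d-4)_+/2}\log N .$$

By Lemma A.2, the integral exceeds $\log^2N$ times this bound with probability at most $2e^{-\log^2N/2}$. The Lipschitz constant of $V$ is polynomial in $N$, so a union bound over a polynomially fine grid proves the claim. Since $\widetilde G$ is bounded by a power of $N$, the exceptional set contributes $o(1)$ to (B.1). From now on, fix $\omega$ satisfying (B.2).

*The mean of one increment.* Let $\varphi(x)$ be the mean of $Z_i(\omega)$ for a search starting at $x$. During the regular part, $F_\tau$ varies along the path by a factor $1+o(1)$. Therefore

$$\varphi(x)\le\int_0^\infty\mathbb E_x\Big[\lambda g(X_s,\omega)\,e^{-(1-o(1))\lambda sF(X_s)}\Big]ds .$$

The invariance of $\mu$ and the identity $\int g(y,\omega)dy=1$ give

$$\int\varphi\,\mu\le(1+o(1))\int g(y,\omega)\frac{\mu(y)}{F(y)}\,dy\le(1+o(1))M. \tag{B.3}$$

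*Mixing.* The starting points of the searches form a Markov chain with kernel $R=DP_\eta$, where $D$ describes one search followed by one bridge. The displacement under $D$ tends to zero in probability, uniformly in the starting point. Lemma A.1(iii) then gives

$$\sup_x\|DP_{\eta/2}(x,\cdot)-P_{\eta/2}(x,\cdot)\|=o(1).$$

For fixed $j\ge2$, the measure $R^{j-2}DP_{\eta/2}(x,\cdot)$ is thus within $Ce^{-j\eta/C}+o(1)$ of $\mu$. Apply $P_{\eta/2}$, whose density is bounded, and put $\varepsilon'=\varepsilon/8$. We can fix $j$ so that, for large $N$ and all $x$,

$$R^{j-1}(x,dy)\le(1+\varepsilon')\mu(y)\,dy. \tag{B.4}$$

*Concentration.* Take $\beta=\varepsilon'/H$. For $i>j$, condition on the history up to the start of search $i-j+1$. By Lemma A.2 and (B.2)–(B.4), the conditional mean of $e^{\beta Z_i}$ is at most $\exp(\beta(1+4\varepsilon')M)$. For $i\le j$, its mean is at most $2$.

Iterate these bounds within each residue class modulo $j$, and combine the classes by Hölder's inequality. This gives

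$$\mathbb Ee^{\beta\widetilde G/j}\le2e^{\beta(1+4\varepsilon')nM/j}\le2e^{\beta(1-\varepsilon/2)N/j}.$$

Hence $\mathbb E(\widetilde G-N)_+\le(2j/\beta)e^{-\beta\varepsilon N/(2j)}\to0$, uniformly in $\omega$. Since $\Lambda$ has bounded mass, (B.1) tends to zero. □

**Proof of Proposition 3.3.** By Lemma B.1, $dY_s=(b(Y_s)+e_s)ds+dW_s$. The error $e_s$ vanishes outside bridges and is at most $\bar e(r)$ at age $r$ of a bridge.

Let $\widehat e_s=\mathbb E[e_s\mid Y_{[0,s]}]$. By the innovation theorem (Liptser & Shiryaev, 2001, Chapter 7), $Y$ has drift $b(Y_s)+\widehat e_s$ in its own filtration. Girsanov's theorem gives

$$\mathrm{KL}\big(\mathrm{Law}(Y_{[0,t]})\mid\mathbb P^t\big)\le\frac12\int_0^t\mathbb E|\widehat e_s|^2ds .$$

We show that $\mathbb E|\widehat e_s|^2\le C\lambda^2\tau^{1+\alpha}$. We may assume that $s\ge\eta>\tau$. By Jensen's inequality, we may also reveal all phase changes up to time $s-\tau$. Condition on the history up to that time. If a bridge is then in progress, time $s$ belongs to a copy phase and $e_s=0$.

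Otherwise, at most one bridge begins in $(s-\tau,s]$. Let $\mathbb Q$ be the conditional law of $Y$ on this interval, and let $\mathbb P$ be the law of the diffusion from the same point. The part of $\mathbb Q$ on which no bridge begins has density at least $e^{-C\lambda\tau}\ge1/2$ with respect to $\mathbb P$. Hence $d\mathbb Q/d\mathbb P\ge1/2$.

The part on which a bridge begins at time $s-r$ has density at most $C\lambda\Xi_r\,dr$. Here $\Xi_r$ is the Girsanov density for the change of drift on $[s-r,s]$, and

$$\mathbb E_{\mathbb P}\Xi_r^2\le\exp\int_0^\tau\bar e^2\le C.$$

Bayes' formula and Minkowski's inequality now yield

$$\mathbb E_{\mathbb Q}\big|\mathbb E[e_s\mid Y_{[s-\tau,s]}]\big|^2\le2\,\mathbb E_{\mathbb P}\Big(C\lambda\int_0^\tau\bar e(r)\Xi_r\,dr\Big)^2\le C\lambda^2\Big(\int_0^\tau\bar e\Big)^2\le C\lambda^2\tau^{1+\alpha}.\qquad\square$$

**Proof of Theorem 3.4.** By Proposition 3.1, we can couple the marked cloud with the ideal points of mark at most $N$, cut at time $\eta+2w$. On the event of Proposition 3.2, the real and ideal procedures then agree up to time $t$. By Proposition 3.3 and Pinsker's inequality, it suffices to check the hypotheses of Proposition 3.2 and that $t\lambda^2\tau^{1+\alpha}\to0$.

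For (ii), choose $\gamma/2<\theta<2/(d-4)$, and then $\alpha<1$ with $\theta(1+\alpha)>\gamma$. Any admissible $a,\eta,w$ will do, because $t=o(N)$.

For (i), take $\theta=3/5$ and $\alpha=3/4$. Then $\theta(d-4)<2$ and $\theta(1+\alpha)>1$. It remains to choose $a,\eta,w$. Let $A$ bound $(c+\varepsilon)\mu$ uniformly over $\mathcal B$. As $a\downarrow0$,

$$\int_a^Tp_s(x_0,y)\,ds\ge f(y)\wedge A-o(1),$$

uniformly in $b$ and $y$. For $d=1$, this follows from $\int_0^ap_s\,ds\le C\sqrt a$. For $d\ge2$, the Gaussian lower bound makes the left side exceed $A$ on a fixed small ball around $x_0$. Outside that ball, the upper bound makes $\int_0^ap_s\,ds$ uniformly small.

For fixed $a$, the functions $s\mapsto p_s(x_0,y)$ are bounded and equicontinuous on $[a,T]$, by Lemma A.1. Hence, as $\eta\downarrow0$,

$$(\eta+3w)\sum_{k<m}\frac1w\int_0^wp_{s_k+u}(x_0,y)\,du\longrightarrow\int_a^Tp_s(x_0,y)\,ds$$

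uniformly. On $\Theta$ we have $f\wedge A\ge(c+\varepsilon)\mu$. Choose $a$ small, then $\eta$ and $w/\eta$ small. Proposition 3.1 gives $\eta F\ge(c+\varepsilon/2)\mu$ for large $N$, which is the remaining hypothesis. □

## C Proofs of Section 4

**Proof of Theorem 4.1.** The ratio $f/\mu$ is continuous, with values in $[0,\infty]$. On the torus this follows from Lemma A.1, and on the line from (D.1) below. In case (i), let $(u,u')=(f,c\mu)$. In case (ii), let $(u,u')=(c\mu,f)$. All these functions are computed at $(b_0,\sigma)$. Thus $u$ corresponds to the source experiment and $u'$ to the target.

For some $\kappa\in(0,1)$, we have $u'>0$ and $(1+\kappa)u\le(1-\kappa)u'$ on a set of positive measure inside the region where $b$ is unknown. Divide this set into $k$ sets $A_j$ of positive measure. Define

$$b_j=b_0+a_jN^{-1/2}\sigma\mathbf 1_{A_j}e_1,\qquad a_j^2\int_{A_j}u'=2(1+\kappa)\log k,$$

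where $e_1$ is the first basis vector. For fixed $k$, these drifts belong to $\Theta$ when $N$ is large.

In either experiment, let $Z_j$ be the log-likelihood ratio of $b_j$ to $b_0$. Under $b_j$, we have $Z_j=M_j+V_j/2$. Here $M_j$ is a martingale with bracket $V_j$, equal to $a_j^2/N$ times the time spent in $A_j$.

The bracket is bounded, so the laws under $b_j$ are contiguous to those under $b_0$. By the law of large numbers or the ergodic theorem, $V_j$ converges in probability and in mean. The limit is $2(1+\kappa)\log k$ in the target and at most $2(1-\kappa)\log k$ in the source. Chebyshev's inequality gives

$$\limsup_N\mathbb P_j^{\rm source}\big(Z_j>(1-\tfrac\kappa2)\log k\big)\le\frac{C}{\log k},\qquad \limsup_N\mathbb P_j^{\rm target}\big(Z_j\le(1+\tfrac\kappa2)\log k\big)\le\frac{C}{\log k},$$

where $C$ depends only on $\kappa$.

Let $j$ be uniform on $\{1,\dots,k\}$. In the source, change measure to $b_0$ on the event $Z_j\le(1-\kappa/2)\log k$. This shows that any randomized rule identifies $j$ with probability at most $k^{-\kappa/2}+C/\log k+o(1)$.

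In the target, return the index $i$ with $Z_i>(1+\kappa/2)\log k$ if there is exactly one. For $i\ne j$, the variable $e^{Z_i}$ has mean one under $b_j$, because $b_j=b_0$ on $A_i$. The error probability is therefore at most $k^{-\kappa/2}+C/\log k+o(1)$.

The deficiency is at least the difference between the two success probabilities. Let $N\to\infty$ and then $k\to\infty$. □

**Proof of Theorem 4.2.** Put $t=N^\gamma$. Choose $1/(d-4)<\vartheta<\gamma/4$, and set $r=N^{-\vartheta}$ and $v=r^2/\log^2N$. Let $\mathbb W_N$ and $\mathbb W$ be the laws of the sample and of the long trajectory when $b=0$. For a path or a sample $z$, let $R(z)$ be its range and $m^z$ its total occupation measure.

*Step 1: the range determines the occupation measure.* We use two classical facts about Brownian motion.

- For $d\ge3$, let $\mathcal H$ be the suitably normalized Hausdorff measure with gauge $x^2\log\log(1/x)$. Almost surely, $\mathcal H(W[0,s])=s$ for all $s$ (Ciesielski & Taylor, 1962).
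- For $d\ge4$, the range is almost surely polar (Dvoretzky *et al.*, 1950).

Apply the second fact also to integer translates of the range. It follows that Brownian paths on our torus are injective, and that independent ones meet only at $x_0$. Thus, under $\mathbb W$ and under $\mathbb W_N$, almost surely

$$m^z=\mathcal H|_{R(z)}. \tag{C.1}$$

In particular, each short path has a range of $\mathcal H$-measure $T$.

*Step 2: the sample splits into small clusters.* Call a path *slow* if it moves by at most $r$ during every time interval of length $v$. With probability $1-o(1)$, all the paths under consideration are slow.

Let $D$ be the open ball of radius $1/8$ around $x_0$, and let $R_i=R(X^i)\setminus D$. Join $i$ and $j$ if $\operatorname{dist}(R_i,R_j)\le r$. A *cluster* is the union of the $R_i$ over a connected component of this graph.

If $X^i$ is slow, then $R_i$ is covered by at most $T/v+1$ balls of radius $r$, with centres at distance at least $1/16$ from $x_0$. An independent path hits a concentric ball of radius $2r$ with probability at most $Cr^{d-2}$. Indeed, its expected time in the ball of radius $4r$ before $T+1$ is at most $Cr^d$, and is at least $r^2/C$ given a hit. Given a slow $X^i$, the probability of an edge to $j$ is thus at most

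$$\pi_N=Cr^{d-4}\log^2N .$$

Integrating out leaves one at a time, we see that the expected number of trees on $k+1$ slow paths is at most $C_kN(N\pi_N)^k$. Since $N\pi_N$ decays like a power of $N$, we can fix $k$ so that this tends to zero. With probability $1-o(1)$, every cluster then has $\mathcal H$-measure at most $kT$.

*Step 3: a typical trajectory must leave the sample.* Divide $[0,t]$ into blocks of length $kT+1$. By the ergodic theorem there is $c_0>0$ such that, with $\mathbb W$-probability $1-o(1)$, the path avoids $D$ throughout at least $c_0t$ blocks.

Let $\Gamma$ be a Borel set of slow trajectories with this property and (C.1). Let $\Gamma_N$ be a Borel set of samples satisfying (C.1) and the conclusion of Step 2. Both can be chosen with probability $1-o(1)$.

Take any $x\in\Gamma_N$, any $y\in\Gamma$, and a block during which $y$ avoids $D$. If $y$ meets at most one cluster during the block, then by (C.1) it spends time at most $kT$ on $R(x)$. It spends time at least $1\ge v$ outside $R(x)$.

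If $y$ meets several clusters, choose two closest times at which it lies in different ones. Between these times it avoids $R(x)$ and moves by more than $r$, which takes time more than $v$.

Summing over the blocks and using (C.1) for both $x$ and $y$, we obtain

$$m^x(\mathcal R)=m^y(\mathcal R)\le t-U,\qquad\text{where }\mathcal R=R(x)\cap R(y),\quad U=c_0tv. \tag{C.2}$$

Our choice of $\vartheta$ gives $t/U^2\to0$.

*Step 4: oscillating drifts.* Now fix $N$. For the dyadic cubes $Q$ of side $2^{-n}$, with centres $z_Q$, choose Borel versions of

$$I_Q(y)=\int_0^t\mathbf 1_Q(y_s)\,dy_s^1,\qquad M_n^y=\sum_QI_Q(y)^2\delta_{z_Q}.$$

For a sample $x$, define $I_Q(x)$ by summing the integrals over its paths, and define $M_n^x$ accordingly.

Under either Wiener law, the variables $I_Q^2-m(Q)$ are terminal values of orthogonal martingales. The Burkholder–Davis–Gundy inequality gives

$$\sum_Q\mathbb EI_Q^4+\sum_Q\mathbb E\big(I_Q^2-m(Q)\big)^2\le C\,\mathbb E\sum_Qm(Q)^2\longrightarrow0\qquad(n\to\infty),$$

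because $m$ has fixed total mass and no atoms. Hence $M_n\to m$ weakly in probability, and almost surely along a subsequence. From now on, $n$ runs along a subsequence that works for both laws.

Remove null sets from $\Gamma$ and $\Gamma_N$ so that this convergence holds at all their points, and so that $I_Q=0$ whenever $Q$ misses the range. For large $n$, every cube meeting both ranges has its centre in any given closed neighbourhood of $\mathcal R$. Apply Cauchy–Schwarz and the portmanteau theorem, and then shrink the neighbourhood. With (C.2), this gives

$$\limsup_n\sum_Q|I_Q(x)I_Q(y)|\le\sqrt{m^x(\mathcal R)\,m^y(\mathcal R)}\le t-U \tag{C.3}$$

for every $(x,y)\in\Gamma_N\times\Gamma$.

Draw independent uniform signs $\xi_Q$, and put $b_\xi=B\sum_Q\xi_Q\mathbf 1_Qe_1\in\mathcal B$. The marginal density of the sample with respect to $\mathbb W_N$ is

$$e^{-B^2NT/2}\prod_Q\cosh\big(BI_Q(x)\big).$$

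It tends to $1$ in probability, since $\sum I_Q^2\to NT$ and $\sum I_Q^4\to0$. By Scheffé's lemma, the marginal law tends to $\mathbb W_N$ in total variation. In the same way, the marginal law of a true long trajectory tends to $\mathbb W$. Given the sample, the signs are independent with means $\tanh(BI_Q(x))$.

*Step 5: the test.* Given $\xi$, accept a trajectory $y$ if

$$y\in\Gamma\quad\text{and}\quad S:=\sum_Q\xi_QI_Q(y)\ge B(t-U/2).$$

For a true trajectory with drift $b_\xi$, the statistic $S$ has law $\mathcal N(Bt,t)$. The acceptance probability, averaged over $\xi$, thus has lower limit at least $\mathbb W(\Gamma)-4t/(BU)^2$ as $n\to\infty$.

Now let $y$ be generated from the sample $x$ by any fixed Markov kernel. Conditioning on $y$ as well as $x$ does not change the posterior law of $\xi$. For $(x,y)\in\Gamma_N\times\Gamma$, the conditional mean of $S$ has upper limit at most $B(t-U)$, by (C.3). Its conditional variance has upper limit at most $t$.

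By Step 4, the joint law of $(x,y)$ converges in total variation to its law under $b=0$. Chebyshev's inequality and Fatou's lemma bound the upper limit of the averaged acceptance probability by $\mathbb W_N(\Gamma_N^c)+4t/(BU)^2$. Consequently

$$\delta_{\mathcal B}(\mathcal I_N,\mathcal E_t)\ge\mathbb W(\Gamma)-\mathbb W_N(\Gamma_N^c)-\frac{8t}{B^2U^2}\longrightarrow1\qquad(N\to\infty).\qquad\square$$

**Proof of Theorem 4.3.** (i) Choose $\theta>1$ with $1+\theta(d/2-1)<\gamma$, and choose $\alpha\in(1/\theta,1)$. Put $\tau=N^{-\theta}$ and $H=\tau^{1-d/2}\log^3N$.

Divide the trajectory into blocks of length $T+2$. For a block $\omega$, let

$$g=\int_1^2h_\tau(x_0-\omega_u)\,du.$$

Accept the block with probability $(g\wedge H)/H$. If it is accepted, draw $u\in[1,2]$ with density proportional to $h_\tau(x_0-\omega_u)$. Output a Brownian bridge of duration $\tau$ from $x_0$ to $\omega_u$, followed by $\omega_{u+\cdot}$, up to total time $T$.

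Lemma A.1 gives $\mathbb E_zg\ge1/C$ and

$$\sup_x\mathbb E_x\int_0^1h_\tau(x_0-X_u)\,du\le C\tau^{1-d/2}\log N.$$

By Lemma A.2, $\mathbb E_z(g-H)_+\le N^{-2}$ for large $N$. Every block is therefore accepted with conditional probability at least $1/(CH)$. The expected number of blocks needed for $N$ outputs is at most $CNH=o(N^\gamma)$. Up to an error $o(1)$, we may thus work with an infinite trajectory.

Given the past, the starting point $z$ of a block, and its acceptance, the law of $(u,\omega)$ is at most

$$(1+CN^{-2})\,\frac{h_\tau(x_0-\omega_u)}{\mathbb E_zg}\,du\,\mathbb P_z(d\omega).$$

As in Lemma B.1, the law of the output is then at most $(1+CN^{-2})\mathbb Q_z$. Under $\mathbb Q_z$, the drift is $\nabla\log(h_{\tau-r}*F^z)$ at times $r<\tau$ and $b$ afterwards, where $F^z=\int_1^2p_u(z,\cdot)du$. The difference from $b$ is bounded by $\bar e(r)$, so

$$\int\Big(\frac{d\mathbb Q_z}{d\mathbb P^T}\Big)^2d\mathbb P^T\le e^{C\tau^\alpha}.$$

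Given the earlier outputs, the next output has a mixture of these conditional laws. By convexity, its density has second moment at most $\exp(C\tau^\alpha+CN^{-2})$. The $\chi^2$ divergence of the $N$ outputs from $(\mathbb P^T)^{\otimes N}$ is thus at most $\exp(CN\tau^\alpha+C/N)-1\to0$.

(ii) Let $v(r)=r^2$ if $d\ge3$, and $v(r)=r^2\log(1/r)$ if $d=2$. By hypothesis, we can choose $r\to0$ with $tr^d\to0$ and $Nv(r)\to\infty$. Let $D_r$ be the ball of radius $r$ around $x_0$, and consider the drifts $\vartheta\mathbf 1_{D_r}e_1$ for $\vartheta\in[0,B]$.

In $\mathcal E_t$, the divergence of the driftless law from any of these laws is at most $C(v(r)+tr^d)\to0$.

In $\mathcal I_N$, let $O$ be the total time spent in $D_r$. By Lemmas A.1 and A.2, $O$ has mean of order $Nv(r)$ and variance at most $CNv(r)^2$. Hence

$$O^{-1}\sum_i\int_0^T\mathbf 1_{D_r}(X_s^i)\,e_1\cdot dX_s^i=\vartheta+O_{\mathbb P}\big((Nv(r))^{-1/2}\big).$$

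Among any $k$ fixed values of $\vartheta$, the true one can therefore be identified with probability tending to one in $\mathcal I_N$. In $\mathcal E_t$, the average success probability is at most $1/k+o(1)$. Let $k\to\infty$. □

## D Proof of Section 5

**Proof of Theorem 5.1.** *The shape of $f/\mu$.* The function $\ell_\infty(y)$ is proportional to $\exp\int_0^y2b/\sigma^2$. It is bounded above and below on compact sets, uniformly in the parameter.

Let $S$ be the scale function with $S'=1/\ell_\infty$. It has at most exponential growth, so $S(X)$ is a martingale. Tanaka's formula gives

$$\frac{\ell(y)}{\ell_\infty(y)}=\mathbb E|S(X_T)-S(y)|-|S(x_0)-S(y)|. \tag{D.1}$$

As a function of $S(y)$, the right side has slope $2\mathbb P(X_T<y)$ to the left of $x_0$ and $-2\mathbb P(X_T>y)$ to the right. If it were constant on $[0,1]$, we would have $X_T=x_0$ almost surely. This is impossible, because $S(X)$ is a nonconstant martingale. The last assertion of the theorem follows.

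*Concentration of local times.* Tanaka's formula gives $\sup_{z,x}\mathbb E_zL_s^x\le C\sqrt s$ for $s\le T+1$. Hence $|\mathbb EL_{T\pm s}^x-\ell(x)|\le C\sqrt s$ for small $s$. By Lemma A.2 and Bernstein's inequality, for each $\varepsilon'>0$ we can fix $s\in(0,T\wedge1)$ such that

$$\mathbb P\Big(\Big|\frac1N\sum_{i\le N}L_{T\pm s}^x(X^i)-\ell(x)\Big|>\varepsilon'\Big)\le Ce^{-N/C},\qquad x\in[0,1]. \tag{D.2}$$

Let $\Phi$ be the distribution function of $\mu$. For $x\in[0,1]$, define $\phi$ by

$$\phi'(y)=2\ell_\infty(x)\,\frac{\mathbf 1_{y>x}-\Phi(y)}{\ell_\infty(y)}.$$

We have $\ell_\infty(z)/\ell_\infty(y)\le Ce^{-|z-y|/C}$ whenever $z\le y\le1$ or $0\le y\le z$. Hence $\phi'$ is uniformly bounded. The generator is $\phi\mapsto(\ell_\infty\phi')'/(2\mu)$, and $\phi'$ jumps by $2$ at $x$. The Itô–Tanaka formula therefore gives

$$L_t^x-t\ell_\infty(x)=\phi(X_t)-\phi(x_0)-\int_0^t(\phi'\sigma)(X_u)\,dW_u .$$

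The drift points inward outside a fixed compact set, so $|X_t|\le C+2\sup_{u\le t}|\int_0^u\sigma(X)\,dW|$. Both martingales have brackets at most $Ct$. The exponential martingale inequality yields

$$\mathbb P\big(|L_t^x-t\ell_\infty(x)|>\varepsilon't\big)\le Ce^{-t/C},\qquad x\in[0,1]. \tag{D.3}$$

*The kernel.* The same construction serves in both directions. Call the observed experiment the source and the desired one the target. Use a grid with inner points $x_0$ and $i/N$ for $0\le i\le N$, and outer points $-1/N$ and $1+1/N$.

A *card* at a grid point is a path started there and stopped on reaching another grid point. Cards at outer points stay outside $(0,1)$. Their laws are known, so they can be simulated.

Cut each source path into cards. Keep the inner cards that begin at least $s$ before the end of the observation, and stack them by starting point in their order of appearance. Supply independent simulated stacks at the outer points.

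To build a target path, start at $x_0$ and repeatedly append the next unused card at the current point, until the required horizon is passed. Repeat this if several paths are required. Declare failure if a kept card is incomplete or an inner stack runs out.

*The error.* By the strong Markov property, we may generate the source by reading independent infinite stacks of i.i.d. cards. Each source path is read until the end of the card in progress at its horizon minus $s$, and is then continued independently.

Read the same inner stacks again from the top, with fresh outer stacks. This produces the target with exactly the right law. Continue the target paths independently too. The kernel returns this exact target unless it fails, so its error is at most the probability of failure.

The mean exit time from an interval of length $2/N$ is at most $CN^{-2}$ for large $N$. By Lemma A.2 applied to the stopped process, an inner card in progress at a given time lasts a further time $s$ with probability at most $2e^{-sN^2/C}$. Outside an event of probability $CNe^{-sN^2/C}$, all kept cards are therefore complete, and all inner cards read by the target end before its horizon plus $s$.

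Local time at an inner point $x$ grows only on cards that start at $x$. If the stack at $x$ runs out, the target has read every card that the source read there. Outside the exceptional event, this implies

$$\sum_{\text{target paths}}L^x_{\text{horizon}+s}\ \ge\sum_{\text{source paths}}L^x_{\text{horizon}-s}. \tag{D.4}$$

For pasting, the hypothesis gives $\ell-c\ell_\infty\ge\varepsilon/C$ on $[0,1]$. For cutting, it gives $c\ell_\infty-\ell\ge\varepsilon/C$. In both cases, (D.2) and (D.3) with $\varepsilon'$ small bound the probability of (D.4) by $Ce^{-N/C}$. A union bound over the at most $N+2$ inner points completes the proof. □
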